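# The Price of Laziness in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy online learner must compete with the best fixed decision over $T$ rounds while changing its own decision only $S$ times in expectation. For convex Lipschitz losses in $d$ dimensions, the best known bounds on the regret are $\tilde O(\sqrt T+\sqrt d\,T/S)$ and $\Omega(\sqrt T+T/S)$. In this work, we close this gap up to logarithmic factors, and we do so for each decision set separately. For every convex set $K$ of diameter $D$ and every budget $S\ge d$, the minimax regret is $D\sqrt T+w(K)\,T/S$ up to such factors, where $w(K)$ is the Gaussian width. Thus the factor $\sqrt d$ is necessary on the Euclidean ball, while on the simplex it can be made polylogarithmic.

## 1 Introduction

In online convex optimization, a learner repeatedly picks a point in a convex set $K\subset\mathbb R^d$ and then suffers a convex loss. Standard algorithms move in every round, which is undesirable when each move means redeploying a model. *Lazy* online convex optimization therefore allows only $S$ switches in expectation over $T$ rounds, against an oblivious adversary (Sherman and Koren, 2021). Lazy learners are also a main ingredient of private online learning (Agarwal et al., 2023; Asi et al., 2024).

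For fixed $d$, laziness adds a term of order $T/S$ to the regret. The coefficient of this term is not understood. Successive upper bounds have reduced it from $d$ to $\sqrt d$ (Anava et al., 2015; Sherman and Koren, 2021; Agarwal et al., 2023, 2024), whereas the known lower bound is one-dimensional. To our knowledge, it has been open whether any dependence on $d$ is necessary, and whether the shape of $K$ can help.

In this work, we answer both questions for convex Lipschitz losses. The main obstacle is *non-smoothness*. A lazy learner has to spread its decision over a large random region, and a non-smooth loss cannot be linearized over that region.

Our upper bound for ridge losses borrows an idea that Kong and Chaudhuri (2020) used to study normalizing flows. They measure a layer by how far it displaces a fixed reference density in $\ell_1$. They show that a layer acting along one direction can have a small displacement, and they bound the number of layers from below by the total progress divided by the progress per layer. A switching budget is exactly a budget on the $\ell_1$ displacement of the learner's distribution. We build learners as flows whose layers are barely displaced by a new loss, and we prove lower bounds by limiting the progress of a single switch.

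This leads to three contributions.

First, we consider ridge losses, which depend on one linear form, such as the hinge and absolute losses. Each new loss acts on the noise of a perturbed leader as one planar layer. This gives regret $O(D\sqrt T+w(K)T/S)$, with no smoothness assumption and no logarithmic factor.

We next consider arbitrary convex Lipschitz losses. We construct a stochastic flow with $O(\log S)$ layers, each at its own scale and temperature, whose regret is $O(D\sqrt T+w(K)(T/S)\log^{3/2}(4S))$. The dimension does not appear. Apart from the factor in $\log S$, this replaces $\sqrt d$ by $\sqrt{\log d}$ on the $\ell_1$ ball, and by $d^{1/4}$ on the nuclear norm ball of square matrices.

Finally, we prove matching lower bounds. On the unit ball, the regret is $\Omega(\sqrt T+\sqrt{\min(d,S)}\,T/S)$ for every budget. On *every* convex set, it is $\Omega(D\sqrt T+w(K)T/(S\log^2(1+d)))$ once $S\ge d$.

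### 1.1 Related Work

Anava et al. (2015) made continuous exponential weights lazy, with regret $\tilde O(\sqrt{dT}+dT/S)$. For smooth losses, perturbed leaders attain $\tilde O(\sqrt T+dT/S)$ (Sherman and Koren, 2021; Agarwal et al., 2023). The latter paper improves $d$ to $\sqrt d$ for smooth generalized linear losses. Section 3 uses the same kind of learner, and what is new there is the analysis.

The work closest to ours is Agarwal et al. (2024). It attains $\tilde O(\sqrt T+\sqrt d\,T/S)$ without smoothness by sampling from one strongly log-concave Gibbs measure. Each of our layers is stable for the same reason that their measure is. Their bound, however, depends on $K$ only through its diameter and dimension.

Sherman and Koren (2021) proved the lower bound $\Omega(T/S)$ in one dimension. Repeating random losses in blocks is a standard device for such bounds (Geulen et al., 2010; Altschuler and Talwar, 2018), and we use it within each phase of our construction.

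Section 6 discusses further related work.

## 2 Preliminaries

### 2.1 Definitions and Notation

Let $K\subset\mathbb R^d$ be compact and convex, with diameter $D>0$. The norm $\|\cdot\|$ is Euclidean.

**Losses.** A *loss* is a convex $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$. A loss given only on $K$ extends by $x\mapsto\min_{y\in K}f(y)+\|x-y\|$, and a Lipschitz constant $L$ multiplies all regret bounds by $L$. A *ridge loss* has the form $f(x)=h(\langle u,x\rangle)$, where $\|u\|=1$ and $h$ is convex and $1$-Lipschitz.

**Lazy learners.** The losses $f_1,\dots,f_T$ are fixed in advance. In round $t$, a randomized learner plays $x_t\in K$ and then observes the function $f_t$. Write $F_t=f_1+\dots+f_t$ and $F_0=0$. The regret is
$$\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{x\in K}F_T(x).$$
For an integer $1\le S\le T$, the learner is *$S$-lazy* if $\mathbb E\,\#\{t<T:x_{t+1}\ne x_t\}\le S$ on every loss sequence.

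### 2.2 Problem Statement

Let $\mathcal R(K,T,S)$ be the infimum of the worst-case regret over all $S$-lazy learners. Let $\mathcal R_{\rm ridge}(K,T,S)$ be the same quantity when only ridge losses occur, so that $\mathcal R_{\rm ridge}\le\mathcal R$. We ask two questions.

**Q1** (Dimension): Is the factor $\sqrt d$ in front of $T/S$ necessary?

**Q2** (Geometry): Which property of a given set $K$ determines this factor?

### 2.3 Additional Definitions and Notations

We write $\varphi$ for the standard Gaussian density and $z$ for a standard Gaussian vector. The push-forward of $\mu$ by a map $\psi$ is $\psi\#\mu$, and $\|\mu-\nu\|_1$ is twice the total variation distance. The unit ball of $\mathbb R^n$ is $\mathbb B_n$, and $P_E$ is the orthogonal projection onto a subspace $E$. The letters $c$ and $C$ without subscripts denote positive absolute constants.

The *Gaussian width* is
$$w(K)=\mathbb E\max_{x\in K}\langle z,x\rangle .$$
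It is translation invariant and satisfies $D/\sqrt{2\pi}\le w(K)\le D\sqrt d/2$.

The following standard lemma converts $\ell_1$ displacement into switches (Geulen et al., 2010; Sherman and Koren, 2021).

**Lemma 2.1 (Lazy Coupling).** *Let $\mu_1,\dots,\mu_T$ be distributions on $\mathbb R^d$, where $\mu_t$ is determined by $f_1,\dots,f_{t-1}$. A learner can generate $Y^{(t)}\sim\mu_t$ online so that $\Pr(Y^{(t+1)}\ne Y^{(t)})\le\frac12\|\mu_{t+1}-\mu_t\|_1$.*

We use five published results.

- **(F1)** The convolution of a log-concave function with a Gaussian density is log-concave (Prékopa, 1973).
- **(F2)** Let $W:\mathbb R^d\to\mathbb R$ be convex, and let $\nu$ have density proportional to $\exp(-W(y)-\|y-y_0\|^2/(2s^2))$. Then $\mathrm{Var}_\nu(g)\le s^2$ for every $1$-Lipschitz $g$ (Brascamp and Lieb, 1976).
- **(F3)** For nonempty compact convex $A\subset\mathbb R^d$, we have $\mathbb E\exp\big(\max_{v\in A}(\langle z,v\rangle-\|v\|^2/2)\big)\le e^{w(A)}$ (McMullen, 1991; Vitale, 1996).
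- **(F4)** For an origin-symmetric convex body $A\subset\mathbb R^d$,
$$w(A)\le C\sum_{n=1}^d\frac{\log(1+n)}{\sqrt n}\,\max_{\dim E=n}\left(\frac{\mathrm{vol}_n(P_EA)}{\mathrm{vol}_n(\mathbb B_n)}\right)^{1/n}$$
(Milman and Pisier, 1987; see E. Milman, 2015, for this form).
- **(F5)** For compact convex $A\subset\mathbb R^n$, we have $\mathrm{vol}_n(A-A)\le4^n\,\mathrm{vol}_n(A)$ (Rogers and Shephard, 1957).

### 2.4 Challenges

Known upper bounds use one layer of randomness. For a perturbed leader, the displacement contains a Jacobian determinant, which is normally controlled through smoothness. A Gibbs measure needs no smoothness, but its regret bound contains an entropy term proportional to $d$. Lowering the temperature reduces this term and increases the number of switches, and balancing the two gives $\sqrt d$.

For lower bounds, the difficulty is that one switch can be very profitable. If a unit linear loss on the ball is repeated for a block of rounds, the learner can jump to its minimizer and gain a constant in every remaining round. We need many phases in which a switch gains little, and one point of $K$ that is optimal in all of them. A large Gaussian width does not obviously provide such a structure.

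## 3 The Ridge Case

In this section we show that one layer suffices for ridge losses. Fix $x_0\in K$ and $\lambda,\sigma>0$. Define the perturbed leader
$$X_t(z)=\operatorname*{arg\,min}_{x\in K}\ F_{t-1}(x)+\frac\lambda2\|x-x_0\|^2-\sigma\langle z,x\rangle, \tag{1}$$
and let $\mu_t=X_t\#\varphi$. The learner plays $x_t\sim\mu_t$ using Lemma 2.1.

**Theorem 3.1 (Upper Bound for Ridge Losses).** *For every $K$ and $1\le S\le T$,*
$$\mathcal R_{\rm ridge}(K,T,S)\le D\sqrt{2T}+2w(K)\frac TS .$$

The proof rests on the following observation. If $f_t(x)=h(\langle u,x\rangle)$ is differentiable, then $X_t=X_{t+1}\circ\psi$, where
$$\psi(z)=z+\frac u\sigma\,h'(\langle u,X_t(z)\rangle).$$
When $X_t$ is affine, $\psi$ is a planar flow. In general it still moves points only along $u$, and it leaves their component in $u^\perp$ unchanged. Consequently,
$$\|\mu_{t+1}-\mu_t\|_1\le\int\big|\,|\det J_\psi(z)|\,\varphi(\psi(z))-\varphi(z)\big|\,dz .$$
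The right side is the displacement integral in Lemma 5.1 of Kong and Chaudhuri (2020). Following them, we split it into a Jacobian term and a shift term. Along each line parallel to $u$, the Jacobian term involves only the total increase of $h'$, which is at most $2$. This is why smoothness is not needed.

**Lemma 3.2 (Displacement of a Planar Layer).** *If $f_t$ is a ridge loss, then $\|\mu_{t+1}-\mu_t\|_1\le3/\sigma$.*

## 4 Upper Bounds for General Convex Losses

A general loss can have kinks in all directions at once, so the reduction to lines is no longer available. In this section we use depth instead.

**Theorem 4.1 (Upper Bound for Convex Losses).** *Let $K_0\subset K$ be nonempty, compact and convex, and let $r=\max_{x\in K}\operatorname{dist}(x,K_0)$. For $1\le S\le T$,*
$$\mathcal R(K,T,S)\le2D\sqrt T+\frac TS\Big(w(K_0)\log_2^{3/2}(4S)+4r\sqrt S+5D\Big).$$

Taking $K_0=K$ and using $D\le\sqrt{2\pi}\,w(K)$ gives the first bound below. Taking $K_0$ to be a point gives the second, which is the usual rate of mini-batching.

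**Corollary 4.1.1.** *For $1\le S\le T$,*
$$\mathcal R(K,T,S)\le2D\sqrt T+6w(K)\frac TS\log_2^{3/2}(4S),\qquad \mathcal R(K,T,S)\le\frac{11DT}{\sqrt S}.$$

### 4.1 The Flow

Fix a depth $J\ge1$, numbers $c_0,\epsilon>0$ and a point $y_0\in K_0$. For $j=1,\dots,J$, define a curvature, a scale and an inverse temperature by
$$c_j=2^jc_0,\qquad s_j=\frac1{\epsilon c_j},\qquad\eta_j=\epsilon^2c_j .$$
Later layers are thus finer and colder, and
$$\eta_js_j=\epsilon,\qquad\eta_js_j^2=1/c_j. \tag{2}$$

Let $F$ be convex and Lipschitz. Define the last potential by
$$V_J^F(y)=\min_{x\in K,\ v\in K_0}\ F(x)+\frac{c_J}2\|x-v\|^2+\frac{c_J}2\|v-y\|^2. \tag{3}$$
The minimizer is unique, and we call its first component $X^F(y)\in K$ the *read-out*. Define the earlier potentials by $V_{j-1}^F=\mathcal T_jV_j^F$, where
$$(\mathcal T_jV)(y)=-\frac1{\eta_j}\log\mathbb E\,e^{-\eta_jV(y+s_jz)}. \tag{4}$$

The $j$-th layer is the Markov kernel with density
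$$Q_j^F(y,y')=\mathcal N(y';y,s_j^2I)\,\exp\Big(-\eta_j\big(V_j^F(y')-V_{j-1}^F(y)\big)\Big). \tag{5}$$
Start from $Y_0=y_0$ and draw $Y_j\sim Q_j^F(Y_{j-1},\cdot)$. Let $\mu^F$ be the law of $Y_J$, and put $\Phi(F)=V_0^F(y_0)$.

**The learner.** Maintain $Y^{(t)}\sim\mu^{F_{t-1}}$ using Lemma 2.1. Let $N=\lceil2T/S\rceil$ and $t^-=N\lfloor(t-1)/N\rfloor$. In round $t$, play
$$x_t=X^{F_{t^-}}(Y^{(t)}).$$
The decision changes only when $Y^{(t)}$ is resampled or a new block of $N$ rounds begins.

### 4.2 Displacement and Regret

The proof of Theorem 4.1 has two steps. In the first, we bound the displacement layer by layer. Every layer maps $1$-Lipschitz functions to $1$-Lipschitz functions. A new loss therefore reaches layer $j$ as a $1$-Lipschitz tilt, and displaces it by at most $\eta_js_j=\epsilon$. The $J$ contributions are orthogonal.

**Lemma 4.2 (Displacement of the Flow).** *Let $F$ be convex and Lipschitz, and let $f$ be a loss. Then*

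1. $\|\mu^{F+f}-\mu^F\|_1\le\epsilon\sqrt J$;
2. $\mathbb E_{Y\sim\mu^F}f(X^F(Y))\le\Phi(F+f)-\Phi(F)+1/c_0$.

In the second step, we bound the total increase of $\Phi$ by comparing the flow on $K_0$ with the flow on a single point. Both have entropy terms proportional to $d$, and these cancel exactly. The remainder is at most $w(K_0)/\epsilon$ per layer.

**Lemma 4.3 (Range of the Potential).** *For every convex Lipschitz $F$,*
$$\Phi(F)-\Phi(0)\le\min_KF+\frac{c_0D^2}2+\frac{c_Jr^2}2+\frac{J\,w(K_0)}\epsilon .$$

## 5 Lower Bounds for Large $d$

In this section we show that the preceding bounds are nearly tight. The adversary plays a one-dimensional game along a direction $u$. It then fixes the comparator's coordinate along $u$ and continues in the complementary directions. The following definition records how long this can go on.

**Definition 5.1.** Let $\gamma>0$. A set is *$(0,\gamma)$-sliceable* if it is nonempty. For $k\ge1$, a set $A$ is *$(k,\gamma)$-sliceable* if there are a vector $u$ with $\|u\|\le1$ and a number $m$ such that both sets
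$$A\cap\{x:\langle u,x\rangle=m+\gamma\},\qquad A\cap\{x:\langle u,x\rangle=m-\gamma\}$$
are $(k-1,\gamma)$-sliceable.

On such a set, one switch gains at most $2\gamma$ per round during one block, while the comparator gains in all $k$ phases.

**Lemma 5.1.** *For $1\le S\le T$, we have $\mathcal R_{\rm ridge}(K,T,S)\ge D\sqrt{T/8}$. If $K$ is $(k,\gamma)$-sliceable and $1\le k\le S$, then also*
$$\mathcal R_{\rm ridge}(K,T,S)\ge\frac{k\gamma}{33}\cdot\frac TS .$$

### 5.1 Balls and Ellipsoids

The unit ball is $(k,1/\sqrt k)$-sliceable for every $k\le d$. This answers **Q1**.

**Theorem 5.2 (Minimax Regret on the Ball).** *For all $d\ge1$ and $1\le S\le T$,*
$$\mathcal R_{\rm ridge}(\mathbb B_d,T,S)=\Theta\Big(\sqrt T+\sqrt{\min(d,S)}\,\frac TS\Big),$$
*with absolute constants. The same rate holds for $\mathcal R(\mathbb B_d,T,S)$ up to a factor $O(\log^{3/2}(4S))$.*

**Remark.** On the cube $[-1/\sqrt d,1/\sqrt d]^d$, the losses used in Lemma 5.1 can be taken to be affine on the domain. So for $S\ge d$, the factor $\sqrt d$ is necessary on that domain even for linear losses.

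On an ellipsoid, only the $S$ longest axes matter.

**Theorem 5.3 (Minimax Regret on Ellipsoids).** *Let $K$ be an ellipsoid with semi-axes $a_1\ge\dots\ge a_d>0$, and let $A_S^2=\sum_{i\le\min(d,S)}a_i^2$. For $1\le S\le T$,*
$$c\Big(a_1\sqrt T+\frac{A_S}{\sqrt{1+\log S}}\frac TS\Big)\le\mathcal R(K,T,S)\le C\Big(a_1\sqrt T+A_S\frac TS\log^{3/2}(4S)\Big).$$

### 5.2 General Convex Sets

A general set need not contain a large cube, so we find the slices by a volume argument. Define
$$\Gamma_S(K)=\max_{1\le n\le\min(d,S)}\ \max_{\dim E=n}\ n\cdot\mathrm{vol}_n(P_EK)^{1/n}.$$

**Theorem 5.4 (Lower Bound for Every Convex Set).** *For every $K$ and $1\le S\le T$,*
$$\mathcal R_{\rm ridge}(K,T,S)\ge\frac{\Gamma_S(K)}{1200}\cdot\frac TS .$$
*Moreover, $\Gamma_S(K)\ge c\,w(K)/\log^2(1+d)$ when $S\ge d$.*

To prove this, we show that the volume of a set that cannot be sliced $k$ times is controlled by its projections of dimension less than $k$. We then apply this to the projection that attains $\Gamma_S(K)$. Together with Corollary 4.1.1 and Lemma 5.1, the theorem answers **Q2**.

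**Corollary 5.4.1 (The Price of Laziness Is the Gaussian Width).** *For every $K\subset\mathbb R^d$ and $d\le S\le T$,*
$$c\Big(D\sqrt T+\frac{w(K)}{\log^2(1+d)}\frac TS\Big)\le\mathcal R_{\rm ridge}(K,T,S)\le\mathcal R(K,T,S)\le C\Big(D\sqrt T+w(K)\frac TS\log^{3/2}(4S)\Big).$$

In particular, for large $T$, the number of switches that is necessary and sufficient for regret $O(D\sqrt T)$ is $(w(K)/D)\sqrt T$, up to logarithmic factors.

## 6 Additional Related Work

### 6.1 Learning with Few Switches

Lazy algorithms for linear losses and for experts go back to Kalai and Vempala (2005) and Geulen et al. (2010). Altschuler and Talwar (2018) determined the trade-off for finitely many experts. Against an adaptive adversary, the minimax regret in online convex optimization is of order $T/\sqrt S$ (Chen et al., 2020). Theorem 5.2 shows that on the ball an oblivious adversary is equally strong once $d\ge S$. Mhaisen and Iosifidis (2026) study switching costs against a moving comparator.

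### 6.2 Origins of the Tools

*Stable randomization.* The leader (1) is the objective perturbation mechanism of Chaudhuri et al. (2011), with Gaussian noise. Talwar et al. (2014) bounded its error by the Gaussian width, and Abernethy et al. (2019) used it in online learning. Gopi et al. (2022) established the stability of strongly log-concave Gibbs measures under Lipschitz tilts. A single kernel (5) is the restricted Gaussian oracle of the proximal sampler, whose non-expansiveness is known (Lee et al., 2021; Chen et al., 2022).

*Several temperatures.* The recursion (4) has the form of the Parisi recursion for spin glasses (Guerra, 2003). Exponential weights with one temperature per scale appear in chaining algorithms (Gaillard and Gerchinovitz, 2015; Asadi and Abbe, 2020). The expectation in (F3) is the Wills functional, which Mourtada (2023) related to regret under the logarithmic loss.

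*Volumes and shattering.* Lemma A.4 is a volumetric version of the sequential Sauer–Shelah induction (Rakhlin et al., 2015). Rudelson and Vershynin (2006) prove related results for coordinate projections.

## 7 Conclusions

A switching budget limits how far the learner's distribution can travel in $\ell_1$. By accounting for this distance layer by layer, we determined the minimax regret of lazy online convex optimization up to logarithmic factors. The result covers every convex set when $S\ge d$, and balls and ellipsoids for every $S$. For ridge losses on the ball, it is tight up to constants.

Several questions remain open. $(i)$ We do not know which logarithmic factors in Corollary 5.4.1 are necessary. $(ii)$ For a general set and $S<d$, Theorems 4.1 and 5.4 both apply, but we have not shown that they match. $(iii)$ The learner of Section 4 uses nested integrals, and we make no claim about its running time. $(iv)$ It would be interesting to extend the characterization to losses that are Lipschitz in other norms.

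## A Appendix

### A.1 Proof of Lemma 2.1

*Proof.* Let $p$ and $p'$ be the densities of $\mu_t$ and $\mu_{t+1}$ with respect to $\mu_t+\mu_{t+1}$. Given $Y^{(t)}=y$, keep $y$ with probability $\min(1,p'(y)/p(y))$. Otherwise, draw a new point with density proportional to $(p'-p)_+$.

The kept mass has density $\min(p,p')$. Resampling has probability $\int(p-p')_+=\int(p'-p)_+=\frac12\|\mu_{t+1}-\mu_t\|_1$. Hence $Y^{(t+1)}$ has density $\min(p,p')+(p'-p)_+=p'$. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.1 (Stability).** *Let $G$ be continuous and $\lambda$-strongly convex on $K$, and let $f$ be convex and $L$-Lipschitz. The minimizers $x$ of $G$ and $x'$ of $G+f$ over $K$ satisfy $\|x-x'\|\le L/\lambda$.*

*Proof of Theorem 3.1.* Take $\sigma=2T/S$ and $\lambda=\sqrt{2T}/D$. By Lemmas 2.1 and 3.2, the expected number of switches is at most $3T/(2\sigma)\le S$.

The expected loss depends only on the marginals $\mu_t$, so we may compute it with the same $z$ in all rounds. Let $x^*$ minimize $F_T$ over $K$, and let $\rho(x)=\frac\lambda2\|x-x_0\|^2-\sigma\langle z,x\rangle$. Since $X_{t+1}$ minimizes $\rho+F_t$,
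$$f_t(X_{t+1})\le\min_K(\rho+F_t)-\min_K(\rho+F_{t-1}).$$
Summing over $t$ gives
$$\sum_{t=1}^Tf_t(X_{t+1})-F_T(x^*)\le\rho(x^*)-\rho(X_1)\le\frac{\lambda D^2}2+\sigma\langle z,X_1-x^*\rangle .$$
The point $x^*$ does not depend on $z$, so the last term has expectation at most $\sigma w(K)$. By Lemma A.1, $f_t(X_t)\le f_t(X_{t+1})+1/\lambda$. The regret is therefore at most
$$\frac{\lambda D^2}2+\frac T\lambda+\sigma w(K)=D\sqrt{2T}+2w(K)\frac TS .\qquad∎$$

#### Proof of Lemma A.1

*Proof.* By strong convexity, both $G(x')-G(x)$ and $(G+f)(x)-(G+f)(x')$ are at least $\frac\lambda2\|x-x'\|^2$. Adding them gives $\lambda\|x-x'\|^2\le f(x)-f(x')\le L\|x-x'\|$. ∎

#### Proof of Lemma 3.2

*Proof.* Write $f_t(x)=h(\langle u,x\rangle)$, and first assume that $h$ is smooth with bounded second derivative. Let $g(z)=h'(\langle u,X_t(z)\rangle)/\sigma$ and $\psi(z)=z+g(z)u$.

The point $X_t(z)$ minimizes the objective in (1). By convexity of $h$, it also minimizes $x\mapsto f_t(x)-\sigma g(z)\langle u,x\rangle$. It therefore minimizes their sum, which means that $X_t(z)=X_{t+1}(\psi(z))$. Thus $\mu_t=X_{t+1}\#(\psi\#\varphi)$, and
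$$\|\mu_{t+1}-\mu_t\|_1\le\|\psi\#\varphi-\varphi\|_1 .$$

The map $X_t$ is Lipschitz by Lemma A.1. Adding the optimality inequalities at $z$ and $z'$ shows that $\langle X_t(z)-X_t(z'),z-z'\rangle\ge0$. Fix $z_\perp\in u^\perp$ and write $g(s)=g(z_\perp+su)$. Then $g$ is Lipschitz and nondecreasing in $s$, and $|g|\le1/\sigma$. So $\psi$ acts on this line as the bi-Lipschitz increasing bijection $s\mapsto s+g(s)$.

Given $z_\perp$, the coordinate $s$ is a standard Gaussian. By a change of variables, the $\ell_1$ displacement on the line equals
$$\int\big|(1+g'(s))\varphi(s+g(s))-\varphi(s)\big|\,ds\le\int g'(s)\varphi(s+g(s))\,ds+\int\big|\varphi(s+g(s))-\varphi(s)\big|\,ds .$$
The first integral on the right is at most $2\varphi(0)/\sigma$. The second is at most
$$\int\int_{s-1/\sigma}^{s+1/\sigma}|\varphi'(y)|\,dy\,ds=\frac{4\varphi(0)}\sigma .$$
Since $6\varphi(0)<3$, averaging over $z_\perp$ proves the lemma for smooth $h$.

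For general $h$, mollification gives smooth convex $1$-Lipschitz functions, with bounded second derivatives, that converge to $h$ uniformly. By strong convexity, the corresponding maps $X_{t+1}$ converge pointwise. Their laws therefore converge weakly to $\mu_{t+1}$, while $\mu_t$ is unchanged. Total variation is lower semicontinuous under weak convergence, so the bound passes to the limit. ∎

### A.3 Proof of Theorem 4.1

Throughout this subsection, $F$ is convex and Lipschitz.

**Lemma A.2 (Read-out).** *The map $X^F$ is $1$-Lipschitz. If $f$ is convex and $L$-Lipschitz, then $\|X^{F+f}(y)-X^F(y)\|\le2L/c_J$ for all $y$.*

**Lemma A.3 (Layers).** *Let $g:\mathbb R^d\to\mathbb R$ be bounded and $1$-Lipschitz. Put $g_J=g$ and $g_{j-1}(y)=\int g_j(y')Q_j^F(y,y')\,dy'$. Then every $g_j$ is bounded and $1$-Lipschitz. Moreover, the variables*
$$\Delta_j(g)=g_j(Y_j)-g_{j-1}(Y_{j-1}),\qquad j=1,\dots,J,$$
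*are martingale differences with $\mathbb E\,\Delta_j(g)^2\le s_j^2$.*

*Proof of Theorem 4.1.* Set
$$c_0=\frac{\max(\sqrt T,\,T/S)}D,\qquad\bar r=\max\Big(r,\frac D{\sqrt S}\Big),\qquad c_*=\frac T{\bar r\sqrt S}.$$
Since $D/\sqrt S\le\bar r\le D$ and $1\le S\le T$, we have $c_0\le c_*\le Sc_0$. Let $J$ be the least integer with $2^Jc_0\ge2c_*$. Then
$$1\le J\le\log_2(4S),\qquad2c_*\le c_J<4c_* .$$
Finally, set $\epsilon=S/(T\sqrt J)$.

**Step 1:** *switches.* By Lemmas 2.1 and 4.2, the variable $Y^{(t)}$ changes at most $T\epsilon\sqrt J/2=S/2$ times in expectation. The index $t^-$ changes at most $T/N\le S/2$ times. So the learner is $S$-lazy.

**Step 2:** *the stale read-out.* The function $F_{t-1}-F_{t^-}$ is a sum of at most $N-1\le2T/S$ losses. By Lemma A.2,
$$f_t(x_t)\le f_t\big(X^{F_{t-1}}(Y^{(t)})\big)+\frac{4T}{Sc_J}.$$

**Step 3:** *regret.* Apply part 2 of Lemma 4.2 with $F=F_{t-1}$ and $f=f_t$, sum over $t$, and use Lemma 4.3. The regret is at most
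$$\Big(\frac{c_0D^2}2+\frac T{c_0}\Big)+\frac{J\,w(K_0)}\epsilon+\Big(\frac{c_Jr^2}2+\frac{4T^2}{Sc_J}\Big).$$
The first bracket is at most $\frac32D\sqrt T+\frac12DT/S$. The middle term equals $J^{3/2}w(K_0)T/S$. Each term in the last bracket is at most $2\bar rT/\sqrt S$, so that bracket is at most $4rT/\sqrt S+4DT/S$. Adding these bounds proves the theorem. ∎

#### Proof of Lemma A.2

*Proof.* The function $G(v)=\min_{x\in K}F(x)+\frac{c_J}2\|x-v\|^2$ is convex. The optimal $v$ in (3) minimizes $G(v)+\frac{c_J}2\|v-y\|^2$ over $K_0$, so it is the image of $y$ under a proximal map. The optimal $x$ is in turn the image of $v$ under a proximal map. Proximal maps of convex functions are $1$-Lipschitz, which proves the first claim.

By the parallelogram law, minimizing over $v$ first turns the objective in (3) into
$$F(x)+\frac{c_J}4\|x-y\|^2+c_J\operatorname{dist}\Big(\frac{x+y}2,K_0\Big)^2 .$$
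This function is $(c_J/2)$-strongly convex in $x$. The second claim follows from Lemma A.1. ∎

#### Proof of Lemma A.3

*Proof.* The potential $V_J^F$ is a partial minimum of a jointly convex function. It is therefore convex, and it is finite and bounded below by $\min_KF$. By (4) and (F1), every $V_j^F$ has these three properties. Hence (F2) applies to $Q_j^F(y,\cdot)$ with $s=s_j$.

Suppose that $g_j$ is bounded and $1$-Lipschitz, and let $Y'\sim Q_j^F(y,\cdot)$. Then $\mathrm{Var}\,g_j(Y')\le s_j^2$, which gives the bound on $\Delta_j(g)$. The martingale property follows from the definition of $g_{j-1}$.

The function $g_{j-1}$ is bounded. It is a ratio of Gaussian convolutions of bounded functions, so it is smooth and can be differentiated under the integral. For a unit vector $e$, the Cauchy–Schwarz inequality and (F2) give
$$|\langle\nabla g_{j-1}(y),e\rangle|=\frac{|\mathrm{Cov}(g_j(Y'),\langle e,Y'\rangle)|}{s_j^2}\le\frac{s_j\cdot s_j}{s_j^2}=1 .$$
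Downward induction on $j$ completes the proof. ∎

#### Proof of Lemma 4.2

*Proof.* For $\tau\in[0,1]$, we use the index $\tau$ for objects built from the convex function $F+\tau f$. Let $g^\tau=f\circ X^\tau$. This function is $1$-Lipschitz by Lemma A.2, and it is bounded by $\max_K|f|$. Let $g_j^\tau$ be the functions obtained from it in Lemma A.3 using the kernels $Q_j^\tau$.

**Step 1:** *differentiating the potentials.* Inserting each minimizer of (3) into the other objective gives
$$(\tau'-\tau)\,g^{\tau'}(y)\le V_J^{\tau'}(y)-V_J^\tau(y)\le(\tau'-\tau)\,g^\tau(y).$$
By Lemma A.2, $g^\tau(y)$ is continuous in $\tau$. Hence $\partial_\tau V_J^\tau=g_J^\tau$. These derivatives are uniformly bounded, so we may differentiate (4) under the expectation. By downward induction, every $V_j^\tau(y)$ is continuously differentiable in $\tau$, with
$$\partial_\tau V_j^\tau=g_j^\tau,\qquad0\le j\le J. \tag{6}$$

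**Step 2:** *displacement.* Let $p^\tau$ be the joint density of $(Y_1,\dots,Y_J)$. By (5) and (6),
$$\partial_\tau\log p^\tau=-\sum_{j=1}^J\eta_j\Delta_j(g^\tau),$$
which is uniformly bounded. The summands are orthogonal by Lemma A.3. Using (2),
$$\int|\partial_\tau p^\tau|\le\Big(\sum_{j=1}^J\eta_j^2s_j^2\Big)^{1/2}=\epsilon\sqrt J .$$
Integrating over $\tau$ and passing to the marginal of $Y_J$ proves part 1.

**Step 3:** *expected loss.* Let $g$ be a fixed bounded $1$-Lipschitz function. Under $p^\tau$ we have $g(Y_J)=g_0(y_0)+\sum_j\Delta_j(g)$. Martingale differences with distinct indices are orthogonal, so
$$\big|\partial_\tau\mathbb E_\tau\,g(Y_J)\big|=\Big|\sum_{j=1}^J\eta_j\,\mathbb E_\tau[\Delta_j(g)\Delta_j(g^\tau)]\Big|\le\sum_{j=1}^J\eta_js_j^2=\sum_{j=1}^J\frac1{c_j}\le\frac1{c_0}.$$
Apply this to $g=g^0$. Lemma A.2 also gives $|g^\tau-g^0|\le2\tau/c_J\le\tau/c_0$. Therefore
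$$\mathbb E_\tau\,g^\tau(Y_J)\ge\mathbb E_0\,g^0(Y_J)-\frac{2\tau}{c_0}.$$
By (6), the left side equals $\partial_\tau\Phi(F+\tau f)$. Integrating over $\tau\in[0,1]$ proves part 2. ∎

#### Proof of Lemma 4.3

*Proof.* For nonempty compact convex $A$, let $q_{j,A}(y)=\frac{c_j}2\operatorname{dist}(y,A)^2$. Put $\beta_j=\frac{d\log2}{2\eta_j}$. We claim that
$$\mathcal T_j\,q_{j,A}\ge q_{j-1,A}+\beta_j-\frac{w(A)}{\sqrt2\,\epsilon},\quad\text{with equality when $A$ is a point.} \tag{7}$$

Let $A'=(A-y)/s_j$. By (2) we have $\eta_jc_j=1/s_j^2$, and therefore
$$\mathbb E\,e^{-\eta_jq_{j,A}(y+s_jz)}=(2\pi)^{-d/2}\int\max_{v\in A'}\exp\Big(-\|z\|^2+\langle z,v\rangle-\frac{\|v\|^2}2\Big)dz .$$
After the substitution $z\to z/\sqrt2$, this equals
$$2^{-d/2}\,\mathbb E\max_{v\in A'}\exp\Big(\Big\langle z,\frac v{\sqrt2}\Big\rangle-\frac12\Big\|\frac v{\sqrt2}\Big\|^2-\frac{\|v\|^2}4\Big).$$
Every $v\in A'$ satisfies $\|v\|\ge\operatorname{dist}(y,A)/s_j$. Applying (F3) to $A'/\sqrt2$, we bound the last display by
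$$2^{-d/2}\exp\Big(-\frac{\operatorname{dist}(y,A)^2}{4s_j^2}+\frac{w(A)}{\sqrt2\,s_j}\Big).$$
This is an equality when $A$ is a point, in which case $w(A)=0$. Taking $-\frac1{\eta_j}\log$ and using (2) and $c_j=2c_{j-1}$ proves (7).

Let $x^*$ minimize $F$ over $K$, and choose $v^*\in K_0$ with $\|x^*-v^*\|\le r$. By (3),
$$V_J^F\le F(x^*)+\frac{c_Jr^2}2+q_{J,\{v^*\}},\qquad V_J^0\ge q_{J,K_0}.$$
Each $\mathcal T_j$ is monotone and commutes with the addition of constants. Applying (7) for $j=J,\dots,1$ gives
$$\Phi(F)\le F(x^*)+\frac{c_Jr^2}2+\frac{c_0}2\|y_0-v^*\|^2+\sum_{j=1}^J\beta_j,\qquad\Phi(0)\ge\sum_{j=1}^J\beta_j-\frac{J\,w(K_0)}{\sqrt2\,\epsilon}.$$
The terms $\beta_j$ cancel in the difference, and $\|y_0-v^*\|\le D$. ∎

### A.4 Proof of Lemma 5.1

*Proof.* Suppose that $K$ is $(k,\gamma)$-sliceable. Let $M$ and $B$ be positive integers with $kMB\le T$.

**Step 1:** *the losses.* There are $k$ phases. Each phase has $M$ blocks, and each block has $B$ rounds. Any remaining rounds have zero loss.

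Phase $i$ starts with a $(k-i+1,\gamma)$-sliceable set $A_i$, where $A_1=K$. Let $(u_i,m_i)$ be as in Definition 5.1 for this set. For each block of the phase, draw an independent uniform sign $\xi$, and use the ridge loss
$$f(x)=|\langle u_i,x\rangle-m_i-\xi\gamma|$$
in all rounds of the block. Let $Z_i$ be the sum of the $M$ signs of the phase. Let $\zeta_i$ be the sign of $Z_i$, with $\zeta_i=1$ if $Z_i=0$. Set
$$A_{i+1}=A_i\cap\{x:\langle u_i,x\rangle=m_i+\zeta_i\gamma\}.$$
The sequence does not depend on the learner's decisions. It therefore suffices to bound the regret on average over the signs.

**Step 2:** *the comparator.* The set $A_{k+1}$ is nonempty. In phase $i$, any point of it loses nothing in blocks with $\xi=\zeta_i$, and loses $2\gamma$ per round in the other $(M-|Z_i|)/2$ blocks. Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{M/2}$ (Szarek, 1976). Hence
$$\mathbb E\min_KF_T\le\gamma Bk\big(M-\sqrt{M/2}\big).$$

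**Step 3:** *the progress of one switch.* Let $x$ be the learner's decision in the first round of a block. It is independent of the sign of that block. The two possible values of $f(x)$ sum to at least $2\gamma$, so $\mathbb E\min(f(x),2\gamma)\ge\gamma$.

Since losses are nonnegative, the learner's total loss in the block is at least
$$B\min(f(x),2\gamma)-2\gamma B\cdot1\{\text{the learner switches between two rounds of this block}\}.$$
The expected number of blocks that contain such a switch is at most $S$, and it is zero if $B=1$. Together with Step 2, this gives
$$\mathcal R_{\rm ridge}(K,T,S)\ge\gamma B\Big(k\sqrt{M/2}-2S\cdot1\{B>1\}\Big). \tag{8}$$

**Step 4:** *choosing $M$ and $B$.* The set $K$ is $(1,D/2)$-sliceable along a diameter. Taking $M=T$ and $B=1$ in (8) gives the bound $D\sqrt{T/8}$.

Now suppose that $1\le k\le S$, and let $M_0=\lceil32S^2/k^2\rceil\le33S^2/k^2$.

- If $kM_0\le T$, take $M=M_0$ and $B=\lfloor T/(kM)\rfloor\ge T/(2kM)$. Since $k\sqrt{M/2}\ge4S$, the right side of (8) is at least
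$$\frac{\gamma Bk\sqrt{M/2}}2\ge\frac{\gamma T}{4\sqrt{2M}}\ge\frac{k\gamma T}{4\sqrt{66}\,S}\ge\frac{k\gamma T}{33S}.$$
- If $kM_0>T$, then $kT<33S^2$. Take $B=1$ and $M=\lfloor T/k\rfloor\ge T/(2k)$. The right side of (8) is at least
$$\frac{\gamma\sqrt{kT}}2\ge\frac{k\gamma T}{2\sqrt{33}\,S}\ge\frac{k\gamma T}{33S}.\qquad∎$$

### A.5 Proofs of Theorems 5.2 and 5.3

Any set that contains $\{-\gamma,\gamma\}^k\times\{0\}^{d-k}$ is $(k,\gamma)$-sliceable, using the first $k$ coordinate vectors and $m=0$.

*Proof of Theorem 5.2.* For the lower bound, apply Lemma 5.1 with $k=\min(d,S)$ and $\gamma=1/\sqrt k$. For the upper bounds when $d\le S$, use $w(\mathbb B_d)\le\sqrt d$ in Theorem 3.1 and in the first bound of Corollary 4.1.1. When $d>S$, use the second bound of Corollary 4.1.1. ∎

*Proof of Theorem 5.3.* Center $K$ at the origin, align it with the coordinate axes, and let $k=\min(d,S)$.

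Let $K_0$ be the intersection of $K$ with the span of the first $k$ axes. Then $w(K_0)=\mathbb E(\sum_{i\le k}a_i^2z_i^2)^{1/2}\le A_S$. If $k=d$, then $r=0$. Otherwise $r\le a_{S+1}$, so $r\sqrt S\le A_S$. Since $D=2a_1\le2A_S$, Theorem 4.1 gives the upper bound.

For each $n\le k$, the set $K$ is $(n,a_n/\sqrt n)$-sliceable. Moreover,
$$A_S^2\le\Big(\max_{n\le k}na_n^2\Big)\sum_{n\le k}\frac1n\le(1+\log S)\max_{n\le k}na_n^2 .$$
Lemma 5.1, applied at the maximizing $n$, gives the lower bound. ∎

### A.6 Proof of Theorem 5.4

Two properties follow from Definition 5.1 by induction on $k$. A superset of a $(k,\gamma)$-sliceable set is $(k,\gamma)$-sliceable. Also, if $P_EK$ is $(k,\gamma)$-sliceable within $E$, then $K$ is $(k,\gamma)$-sliceable.

For $I\subset\{1,\dots,n\}$, let $P_I$ be the projection onto the coordinates in $I$. By convention, $\mathrm{vol}_0$ equals $1$ on a nonempty set and $0$ on the empty set.

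**Lemma A.4.** *If a compact set $A\subset\mathbb R^n$ is not $(k,\gamma)$-sliceable, then*
$$\mathrm{vol}_n(A)\le\sum_{I\subset\{1,\dots,n\},\ |I|<k}(2\gamma)^{n-|I|}\,\mathrm{vol}_{|I|}(P_IA).$$

*Proof of Theorem 5.4.* Let $\Gamma=\Gamma_S(K)$ be attained at dimension $n$ and subspace $E$. Identify $E$ with $\mathbb R^n$ and let $A=P_EK$, so that $\mathrm{vol}_n(A)=(\Gamma/n)^n$. Each $P_IA$ is an orthogonal projection of $K$. By the maximality of $\Gamma$, we have $\mathrm{vol}_i(P_IA)\le(\Gamma/i)^i$ whenever $|I|=i\ge1$.

Let $k=\lceil n/2\rceil$ and $\gamma=\Gamma/(18n)$, and suppose that $A$ is not $(k,\gamma)$-sliceable. Divide the inequality of Lemma A.4 by $(\Gamma/n)^n$. Reading $(n/i)^i$ as $1$ when $i=0$, we obtain
$$1\le\sum_{i<k}\binom ni\,9^{-(n-i)}\Big(\frac ni\Big)^i\le2^n\cdot3^{-n}\cdot e^{n/e}<1 .$$
Here we used $i<n/2$, the bound $(n/i)^i\le e^{n/e}$, and $2e^{1/e}<3$. This contradiction shows that $A$, and hence $K$, is $(k,\gamma)$-sliceable. Since $k\le S$ and $k\gamma\ge\Gamma/36$, Lemma 5.1 gives
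$$\mathcal R_{\rm ridge}(K,T,S)\ge\frac{\Gamma}{1188}\cdot\frac TS .$$

Now let $S\ge d$. The ball $\mathbb B_n$ contains a cube of side $2/\sqrt n$. Together with (F5), this shows that every subspace $E$ of dimension $n\le d$ satisfies
$$\left(\frac{\mathrm{vol}_n(P_E(K-K))}{\mathrm{vol}_n(\mathbb B_n)}\right)^{1/n}\le4\cdot\frac\Gamma n\cdot\frac{\sqrt n}2=\frac{2\Gamma}{\sqrt n}.$$
Applying (F4) to $K-K$ within its linear span gives
$$2w(K)=w(K-K)\le2C\,\Gamma\sum_{n=1}^d\frac{\log(1+n)}n=O\big(\Gamma\log^2(1+d)\big).\qquad∎$$

#### Proof of Lemma A.4

*Proof.* If $k=0$, then $A$ is empty and both sides vanish. If $n=0$ and $k\ge1$, then both sides equal $\mathrm{vol}_0(A)$. We proceed by induction on $n$, for all $k$ at once.

Let $n,k\ge1$, and write $A_h=\{x'\in\mathbb R^{n-1}:(h,x')\in A\}$. Let $H$ be the set of heights $h$ for which $A_h$ is $(k-1,\gamma)$-sliceable. If $h,h'\in H$ satisfied $h-h'\ge2\gamma$, then
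$$u=\frac{2\gamma}{h-h'}\,e_1,\qquad m=\gamma\,\frac{h+h'}{h-h'}$$
would show that $A$ is $(k,\gamma)$-sliceable. Hence $H$ lies in a closed interval $\bar H$ of length $2\gamma$. We split the integral $\mathrm{vol}_n(A)=\int\mathrm{vol}_{n-1}(A_h)\,dh$ accordingly.

- Let $h\in\bar H$. The set $A_h$ is not $(k,\gamma)$-sliceable, because $A$ is not. The induction hypothesis and the inclusion $P_IA_h\subset P_IA$ give
$$\mathrm{vol}_{n-1}(A_h)\le\sum_{I\subset\{2,\dots,n\},\ |I|<k}(2\gamma)^{n-1-|I|}\,\mathrm{vol}_{|I|}(P_IA).$$
Integrating over $\bar H$ yields the terms of the lemma whose index set does not contain $1$.

- Let $h\notin\bar H$. The set $A_h$ is not $(k-1,\gamma)$-sliceable, so
$$\mathrm{vol}_{n-1}(A_h)\le\sum_{I\subset\{2,\dots,n\},\ |I|<k-1}(2\gamma)^{n-1-|I|}\,\mathrm{vol}_{|I|}(P_IA_h).$$
By Fubini's theorem, $\int_{\mathbb R}\mathrm{vol}_{|I|}(P_IA_h)\,dh=\mathrm{vol}_{|I|+1}(P_{I\cup\{1\}}A)$. The integral over $h\notin\bar H$ is therefore bounded by the terms whose index set contains $1$.

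Adding the two contributions completes the induction. ∎
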